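\documentclass[12pt]{article}
\usepackage[margin=.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\renewenvironment{proof}[1][Proof]{\noindent{\bf #1:}}{\hfill$\blacksquare$\par\medskip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{How Many Sections of a Jacobi Matrix\\ Can Have Equally Spaced Eigenvalues?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gladwell, Jones and Willms found a Jacobi matrix of order $n$ whose leading principal submatrices of orders $n$ and $n-1$ both have equally spaced eigenvalues. We prove that the largest possible number of leading principal submatrices with exactly equally spaced eigenvalues, each with a spacing of its own, is $\log_2 n+O(1)$. We also prove that any three such orders $l<m<n$ satisfy $n\ge l+m-O(n^{4/5}\log n)$. Consequences are given for Gauss quadrature with equidistant nodes and for spring-mass chains with harmonic frequencies.
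\end{abstract}

\section{Introduction}

A {\em Jacobi matrix} is a real, symmetric, tridiagonal matrix $J$ with non-zero off-diagonal entries. Its {\em section} $J_m$ is its leading $m\times m$ principal submatrix. Hochstadt's inverse eigenvalue problem \cite{hoch} asks for $J_n$ when the spectra of $J_n$ and $J_{n-1}$ are given, and it is solvable exactly when these spectra strictly interlace. Gladwell, Jones and Willms \cite{gjw} solved it in closed form for the data
$$\{0,2,\ldots,2n-2\}\qquad\mbox{and}\qquad\{1,3,\ldots,2n-3\},$$
and proposed the solution $A(n)$ as a test matrix.

The entries of $A(n)$ depend on $n$, so each size calls for a new matrix. One would like a single matrix with many sections of this kind. Call the order $m$ {\em uniform} for $J$ if the eigenvalues of $J_m$ form an arithmetic progression, whose first term and difference may depend on $m$. How many uniform orders can a Jacobi matrix have, and how close together can they be?

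The earlier work closest to this question concerns two prescribed sections. Wendroff \cite{wen} treated consecutive orders in the language of orthogonal polynomials, and de Boor and Saff \cite{dbs} studied non-consecutive orders. Recently Castillo and Gordillo-N\'u\~nez \cite{cg} described all Jacobi matrices for which two sections of arbitrary orders have given, strictly interlacing spectra. Interlacing cannot answer our question. The progressions $\{j/(m+1)\}_{j=1}^m$, $m\ge1$, are carried by $x\mapsto-\cos\pi x$ to the zeros of the Chebyshev polynomials of the second kind, so they satisfy every necessary condition that depends only on the ordering of the points. We know of no earlier non-trivial bound on the number of uniform orders.

In Section 2 we show that the greatest number of uniform orders of an $n\times n$ Jacobi matrix is
$$\log_2 n+O(1).$$
We also show that the pair of orders in \cite{gjw} is necessarily isolated. If $n-1$ and $n$ are uniform, then every smaller uniform order is $O(n^{4/5}\log n)$ and every larger one is at least $2n-O(\log n)$, while $2n+1$ can occur. Section 3 discusses the results and restates them for Gauss quadrature. Section 4 applies them to a spring-mass chain.

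\section{Main Result}

Throughout, $C$ and the constants implied by $O(\cdot)$ are absolute, and $C$ may change from one occurrence to the next.

\begin{thm}\label{count}
A Jacobi matrix of order $n$ has at most $\log_2 n+C$ uniform orders. On the other hand, there is an infinite Jacobi matrix for which all the orders $2^k-1$, $k\ge1$, are uniform. Its diagonal is zero and the squares of its off-diagonal entries are rational.
\end{thm}

\begin{thm}\label{three}
If $l<m<n$ are uniform orders of a Jacobi matrix, then
\begin{align}
n&\ge 2l-C(m-l)\log n,\label{close}\\
n&\ge l+m-Cn^{4/5}\log n.\label{sum}
\end{align}
For every $m\ge2$, the matrix $A(m)$ is a section of a Jacobi matrix with uniform orders $m-1$, $m$ and $2m+1$.
\end{thm}

We first fix notation and recall three classical facts. Let $b_1,b_2,\ldots$ be the off-diagonal entries of $J$. Put $\gamma_m=(b_1\cdots b_m)^2$ and $P_m(z)=\det(zI-J_m)$, with $P_0=1$. Let $\Lambda_m$ be the spectrum of $J_m$ and $I_m=[\alpha_m,\beta_m]$ its convex hull. For $m<n$, let $P_{m,n}$ be the characteristic polynomial of the principal submatrix on rows $m+2,\ldots,n$. It has degree $n-m-1$, and its zeros lie in $I_n$.

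First, let $w(\lambda)>0$ be the squared first component of the unit eigenvector of $J_n$ for $\lambda\in\Lambda_n$. Then $P_0,\ldots,P_{n-1}$ are orthogonal for the weights $w$. Cramer's rule and the spectral theorem, applied to the diagonal entry $m+1$ of $(zI-J_n)^{-1}$, give
\begin{equation}\label{green}
g_{m,n}(z):=\frac{P_m(z)P_{m,n}(z)}{P_n(z)}=\sum_{\lambda\in\Lambda_n}\frac{\rho_m(\lambda)}{z-\lambda},
\qquad \rho_m(\lambda)=\frac{w(\lambda)P_m(\lambda)^2}{\gamma_m},\qquad \sum_\lambda\rho_m(\lambda)=1.
\end{equation}

Second, for $l<m<n$,
\begin{equation}\label{cas}
P_{l,n}P_m-P_{l,m}P_n=\frac{\gamma_m}{\gamma_l}\,P_{m,n}P_l .
\end{equation}
Indeed, with $P_{m,m}=0$, both sides satisfy the three-term recurrence in $n$. They vanish for $n=m$, and agree for $n=m+1$ by the Casoratian formula.

Third, by Stieltjes' separation theorem \cite[\S3.3]{sz}, for $m<n$ the interval $I_m$ lies in the interior of $I_n$, and a point of $\Lambda_n$ lies strictly between any two consecutive points of $\Lambda_m$.

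For a uniform order $m\ge2$, let $1/\omega_m$ be the spacing of $\Lambda_m$ and put $\theta_m(z)=\omega_m(z-\alpha_m)$. Thus $\theta_m$ maps $\Lambda_m$ onto $\{0,\ldots,m-1\}$. If $n>m$ is also uniform, the separation theorem gives $(m-2)/\omega_n<|I_m|<|I_n|$, that is,
\begin{equation}\label{dens}
\frac{m-2}{m-1}<\frac{\omega_n}{\omega_m}<\frac{n-1}{m-1}.
\end{equation}

The upper bounds need one argument for orders that are far apart (Lemma \ref{far}) and another for orders that are close together (Lemma \ref{near}). The first uses the following observation, in which $\|x\|$ denotes the distance from $x$ to the nearest integer.

\begin{lem}\label{sizes}
Let $\theta$ be a real affine function. The numbers $\log\|\theta(\lambda)\|$, where $\lambda\in\{0,\ldots,n-1\}$ and $\theta(\lambda)\notin\mathbb Z$, can be covered by three intervals of length $\log(2n+1)$.
\end{lem}

\begin{proof}
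One interval covers the values with $\|\theta(\lambda)\|\ge1/(2n)$. The others come from integer points $(\lambda,k)$ for which $e=\theta(\lambda)-k$ satisfies $0<|e|<1/(2n)$. For any three such points, the determinant with rows $(1,\lambda,k)$ is an integer. Up to sign it equals the determinant with rows $(1,\lambda,e)$, whose modulus is less than $1$. So all the points are collinear.

Their values of $e$ therefore have the form $e_0+te'$, with distinct integers $|t|<n$, where $e_0$ is a value of least modulus. Put $e^*=\max(|e_0|,|e'|/2)$. For each $t\ne0$ that occurs we have $2|e_0+te'|\ge|e_0+te'|+|e_0|\ge|e'|$, and hence
$$e^*\le|e_0+te'|\le(2n+1)e^*.$$
A second interval covers the logarithms of these values, and a third covers $\log|e_0|$.
\end{proof}

\begin{lem}\label{far}
If $3\le m_1<\cdots<m_k<n$ and all of $m_1,\ldots,m_k,n$ are uniform, then
$$\sum_{i=1}^k(m_i-1)\le n+Cn\sum_{i<j}\left(\frac{\log n}{m_j-m_i}\right)^{1/4}.$$
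\end{lem}

\begin{proof}
After a shift and a scaling, $\Lambda_n=\{0,\ldots,n-1\}$. To each uniform $m$ with $3\le m<n$ we shall attach a set $E_m\subset\Lambda_n$ such that
\begin{equation}\label{sets}
|E_m|\ge m-1,\qquad |E_l\cap E_m|\le Cn\left(\frac{\log n}{m-l}\right)^{1/4}\quad(l<m).
\end{equation}
The lemma then follows from $n\ge\sum_i|E_{m_i}|-\sum_{i<j}|E_{m_i}\cap E_{m_j}|$.

{\em Step 1: the sets.} For $\lambda\in\Lambda_n\setminus\Lambda_m$ put $\tau_m(\lambda)=\rho_m(\lambda)/\dist(\lambda,\Lambda_m)$. If $x\in\Lambda_m$, then $P_m(z)$ is orthogonal to the polynomial $P_m(z)/(z-x)$, so
\begin{equation}\label{balance}
\sum_{\lambda\in\Lambda_n\setminus\Lambda_m}\frac{\rho_m(\lambda)}{x-\lambda}=0 .
\end{equation}
We claim that $\tau_m(\lambda)\le2$. This is clear if $\dist(\lambda,\Lambda_m)\ge1/2$. Otherwise take for $x$ a point of $\Lambda_m$ nearest to $\lambda$. All other points of $\Lambda_n$ are farther than $1/2$ from $x$, so the claim follows from \eqref{balance}.

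Let $E^*$ be the set where $\tau_m\ge1/(8n^3)$, and let $g^*(z)=\sum_{\lambda\in E^*}\rho_m(\lambda)/(z-\lambda)$. By \eqref{balance}, $|g^*|\le1/(8n^2)$ on $\Lambda_m$. The points outside $E^*$ carry $\rho_m$-mass at most $1/(8n)<1/2$. Suppose that no point of $E^*$ lies between two consecutive points $x<x'$ of $\Lambda_m$. Then the derivative of $g^*$ is at most $-1/(2n^2)$ on $[x,x']$. Since $x'-x>1/2$ by \eqref{dens}, we get $g^*(x)-g^*(x')>1/(4n^2)$, a contradiction. Thus $E_m=E^*\cap I_m$ has at least $m-1$ points, and $\log\tau_m=O(\log n)$ on $E_m$.

{\em Step 2: eliminating the weights.} On $I_m$ we have $\dist(\lambda,\Lambda_m)=\|\theta_m(\lambda)\|/\omega_m$. The reflection formula for the Gamma function gives, also on $I_m$,
$$|P_m|=\pi^{-1}\omega_m^{-m}\,e^{U_m}|\sin\pi\theta_m|,\qquad U_m=\log\Gamma(\theta_m+1)+\log\Gamma(m-\theta_m).$$
Since $2\|\theta\|\le|\sin\pi\theta|\le\pi\|\theta\|$, Step 1 shows that
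$$\log w(\lambda)+2U_m(\lambda)+\log\|\theta_m(\lambda)\|=c_m+O(\log n)\qquad(\lambda\in E_m),$$
with $c_m$ independent of $\lambda$. On $E_l\cap E_m$ subtract the same relation for $l$. The weight $w(\lambda)$ cancels. By Lemma \ref{sizes}, the values of $V=U_m-U_l$ on $E_l\cap E_m$ are covered by nine intervals of length $O(\log n)$.

{\em Step 3: the overlap.} Put $d=m-l$ and $\Delta=n(d^{-1}\log n)^{1/4}\ge1$, and let $q_m(x)=(x-\alpha_m)(\beta_m-x)$. For $t>0$, the number $(\log\Gamma)''(t+1)=\sum_{j\ge1}(t+j)^{-2}$ lies between $1/t-1/t^2$ and $1/t$. Hence, inside $I_m$,
$$0\le\frac{m-1}{q_m(x)}-U_m''(x)\le\frac1{(x-\alpha_m)^2}+\frac1{(\beta_m-x)^2},$$
and likewise for $l$. The quadratic $(m-1)q_l-(l-1)q_m$ has leading coefficient $-d$, and $q_lq_m\le n^4/16$ on $I_l$. Remove from $I_l$ the points within $\Delta$ of an endpoint, or of the real part of a root of this quadratic. This removes $O(\Delta)$ integers and leaves at most three intervals, on which
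$$|V''|\ge\frac{16d\Delta^2}{n^4}-\frac2{\Delta^2}\ge\frac{\log n}{\Delta^2}.$$
On each of them $V$ is convex or concave. The set where $V$ lies in a given interval of length $O(\log n)$ thus consists of at most two intervals, and a second difference shows that each has length $O(\Delta)$. By Step 2, $|E_l\cap E_m|=O(\Delta)$, which proves \eqref{sets}.
\end{proof}

Lemma \ref{far} gives no information about orders such as $n-2$, $n-1$, $n$. For these we compare \eqref{cas} with a similar identity for sines.

\begin{lem}\label{near}
If $l<m<n$ are uniform, then $2l-n\le C(m-l)\log n$.
\end{lem}

\begin{proof}
Put $d=m-l$. We may assume that $20\le n<2l$. Shift and scale so that $\omega_n=1$ and $I_l=[-r,r]$. Then $I_n\subset[-n,n]$, and $2r>l-2$ gives $r\ge n/5$. By \eqref{dens},
$$\omega_l>\tfrac12,\qquad l/n<\omega_m\le1+O(1/n),\qquad \omega_m-\omega_l=O(d/n).$$
Consequently
$$\kappa:=\omega_m-|1-\omega_m|>\frac{2l-n}{n},\qquad
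\eta:=|\omega_m-\omega_l|+1-|1-\omega_m|-\omega_l=O(d/n),$$
and $\kappa\le1$. It is enough to prove that $\kappa n=O(d\log n)$.

Let $S_j=\sin\pi\theta_j$ and $S_{j,k}=\sin\pi(\theta_k-\theta_j)$. Neither $S_{l,m}$ nor $S_{m,n}$ vanishes identically, since otherwise two of the spectra would consist of consecutive terms of one progression, contrary to the separation theorem. Define
$$F=\frac{\gamma_m}{\gamma_l}\cdot\frac{P_{m,n}P_l}{P_{l,m}P_n}\cdot\frac{S_{l,m}S_n}{S_{m,n}S_l},
\qquad G=\frac{P_{l,m}S_{m,n}}{S_m}.$$
These functions are real on the real axis and have no zeros or poles off it. The rational factor of $F$ equals $g_{l,m}\,g_{m,n}/P_{l,m}^2$. By \eqref{green}, it is a product of $2d$ functions of the form
\begin{equation}\label{herg}
g(z)=\sum_j\frac{p_j}{z-t_j},\qquad p_j\ge0,\quad\sum_jp_j=1,\quad t_j\in[-n,n].
\end{equation}
We show that $F$ is far from constant, and that a large value of $\kappa n$ would force it to be close to $1$.

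{\em Step 1: $F$ is far from constant.} Let $z_0=iKn$ with $K\ge10$. For $g$ as in \eqref{herg} we have $\log(zg(z))=O(1/K)$ on the disc $|z-z_0|\le Kn/2$. Cauchy's estimate gives $z_0^2(\log g)''(z_0)=1+O(1/K)$.

Next let $s(z)=\sin\pi(az+b)\not\equiv0$, with $a,b$ real. Then $z_0^2(\log s)''(z_0)$ is zero if $a=0$, and otherwise equals $t^2/\sin^2(u+it)$, with $t=\pi|a|Kn$ and $u$ real. Its modulus is at most $t^2/\sinh^2t\le1$, and is $O(1/K)$ for $s=S_l$ and $s=S_n$. Its real part is at most $3/4$. Indeed, if the real part is positive, then $\sin^2u>\sinh^2t/(\cosh^2t+\sinh^2t)$, and so
$$\frac{t^2}{|\sin(u+it)|^2}=\frac{t^2}{\sin^2u+\sinh^2t}<\frac12\left(\frac{t^2}{\sinh^2t}+\frac{t^2}{\cosh^2t}\right)\le\frac34 ,$$
because $\cosh t\ge1+t^2/2\ge\sqrt2\,t$. We use the bound $1$ for $S_{l,m}$ and the bound $3/4$ for $S_{m,n}$, and obtain
\begin{equation}\label{nonconst}
\re\left[z_0^2(\log F)''(z_0)\right]\ge2d-1-\tfrac34-O(d/K)\ge\tfrac18
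\end{equation}
when $K$ is a sufficiently large absolute constant. Fix such a $K$.

{\em Step 2: $(F-1)G$ is analytic on $|z|\le r$.} For $j=l,m,n$, the function $Q_j=S_j/P_j$ is entire and has no zero in this closed disc. We have
$$(F-1)G=\frac{(\gamma_m/\gamma_l)P_{m,n}S_{l,m}Q_n-P_{l,m}S_{m,n}Q_l}{Q_lQ_mP_m}.$$
The zeros of $P_m$ are simple. At any one of them $\theta_m$ is an integer $k$, so that $S_{l,m}=-(-1)^kS_l$ and $S_{m,n}=(-1)^kS_n$. The numerator there equals
$$-(-1)^kQ_lQ_n\left[(\gamma_m/\gamma_l)P_{m,n}P_l+P_{l,m}P_n\right],$$
which is zero by \eqref{cas}.

{\em Step 3: growth.} Let $z=x+iy$ with $y>0$. For $g$ and $s$ as above,
$$|g'(z)|\le\frac{|\im g(z)|}{y}\le\frac{|g(z)|}y,\qquad
\left|\frac{s'(z)}{s(z)}+i\pi|a|\right|\le\frac{2\pi|a|}{e^{2\pi|a|y}-1}\le\frac1y,$$
the last bound being trivial when $a=0$. Hence $F'/F=-i\pi\eta+O(d/y)$ and $G'/G=i\pi\kappa+O(d/y)$. Now restrict to $|x|\le n$ and $0<y\le3Kn$, where $\eta=O(d/y)$. Integrating along the polygon with vertices $i$, $in$, $x+in$, $z$, we find
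\begin{equation}\label{growth}
\log\left|\frac{F(z)}{F(i)}\right|=O(d\,L(y)),\qquad
\log\left|\frac{G(z)}{G(i)}\right|=-\pi\kappa y+O(d\,L(y)),
\end{equation}
where $L(y)=\log n+|\log y|$.

{\em Step 4: the contradiction.} Put $M=1+|F(i)|$. By \eqref{growth} and symmetry in the real axis, the non-real points of the circle $|z|=r$ satisfy
$$\log|(F-1)G|\le\log(M|G(i)|)-\pi\kappa|y|+Cd\,L(|y|).$$
On this circle $|y|$ has mean $2r/\pi$, and $L(|y|)$ has mean $O(\log n)$. The left side is subharmonic in the disc by Step 2, and for $|z|\le r/2$ the Poisson kernel lies between $1/3$ and $3$. Therefore
$$\log|(F-1)G|\le\log(M|G(i)|)-\tfrac23\kappa r+O(d\log n)\qquad(|z|\le r/2).$$
The segment $T=\{x+i:|x|\le n/20\}$ lies in this smaller disc. Dividing by $G$ and using \eqref{growth} again, we get
$$|F-1|\le M\exp\left(-\tfrac2{15}\kappa n+O(d\log n)\right)\quad\mbox{on }T.$$

Suppose that $\kappa n\ge C_1d\log n$, with $C_1$ large. Then $|F-1|\le Me^{-\kappa n/10}\le M/2$ on $T$. At $z=i$ this gives $M\le2+M/2$, so $M\le4$. By \eqref{growth}, $\log|F-1|\le Cd\log n$ on the rectangle $|x|\le n$, $1\le y\le1+2Kn$, whose lower side contains $T$.

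The rectangle and the segment have a fixed shape. So the harmonic measure of $T$ in the rectangle is at least an absolute constant $c>0$ on the disc $|z-z_0|\le n/2$. The two-constants theorem \cite[\S4.3]{ran}, that is, the bound for a subharmonic function by the harmonic extension of its boundary bounds, gives on that disc
$$\log|F-1|\le-c\kappa n/10+O(d\log n).$$
If $C_1$ is a sufficiently large absolute constant, $F$ is so close to $1$ there that Cauchy's estimate gives $|z_0^2(\log F)''(z_0)|<1/8$. This contradicts \eqref{nonconst}. Hence $2l-n<\kappa n<C_1d\log n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
Inequality \eqref{close} is Lemma \ref{near}. It implies \eqref{sum} when $m-l\le n^{4/5}$. When $m-l>n^{4/5}$ and $l\ge3$, inequality \eqref{sum} follows from Lemma \ref{far} with $k=2$. For $l\le2$ it is trivial.

For the example, let $w$ be the weights of $A(m)$ on $\{0,2,\ldots,2m-2\}$, and write $\delta_x$ for the unit mass at $x$. For small $t>0$, the measure
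$$\sum_\lambda w(\lambda)\delta_\lambda+t\sum_{j=0}^{2m}(-1)^j\binom{2m}{j}\delta_{j-1}$$
gives positive mass to each of $-1,0,\ldots,2m-1$. Its Jacobi matrix has these $2m+1$ points as eigenvalues. The added term is a difference of order $2m$, so it leaves the moments of degree less than $2m$ unchanged. These moments determine the section of order $m$, which is therefore $A(m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{count}]
Let $\varepsilon=1/72$. Choose $n_0\ge9$ so that the error term in \eqref{sum} is at most $\varepsilon n$ for $n\ge n_0$. Let $m_1<\cdots<m_N$ be the uniform orders that are at least $n_0$. It suffices to bound $N$, and we may assume $N\ge2$. By \eqref{sum},
\begin{equation}\label{fib}
(1+\varepsilon)m_{k+1}\ge m_k+m_{k-1}\qquad(1<k<N).
\end{equation}
In particular $m_{k+1}\ge\frac32m_{k-1}$. So $m_k$ grows at least geometrically, $k=O(\log m_k)$, and $m_1+\cdots+m_k\le6m_k$.

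Discard an index $k<N$ if $m_{k+1}\le(1+\varepsilon)m_k$, and keep the others, including $N$. If $k>1$ is discarded, then \eqref{fib} gives $m_{k-1}\le3\varepsilon m_k$, so $k-1$ is kept. Let $T_k$ be the sum of the $m_i$ over kept indices $i\le k$. Consider successive kept indices $j<k$.

If $k=j+2$, then $T_j\le6m_j\le18\varepsilon m_{j+1}\le T_k/4$.

If $k=j+1$, apply Lemma \ref{far} with $m_k$ in place of $n$ to the kept orders $m_i$ with $\sqrt{m_k}\le m_i<m_k$. Any two of them differ by at least $\varepsilon\sqrt{m_k}$. The orders $m_i<\sqrt{m_k}$ have sum at most $6\sqrt{m_k}$. Hence
$$T_j\le m_k+k+6\sqrt{m_k}+O\!\left(k^2m_k^{7/8}(\log m_k)^{1/4}\right)\le m_k\left(1+Cm_k^{-1/9}\right),$$
and $T_k=T_j+m_k\ge2T_j/(1+Cm_k^{-1/9})$.

In both cases $T_k\ge2^{k-j}T_j/(1+Cm_k^{-1/9})$. By geometric growth, the product of all the denominators is at most an absolute constant. The first kept index is $1$ or $2$. Thus $2^N=O(T_N)=O(n)$, which is the upper bound.

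For the example, let $X_k=\{-1+j2^{1-k}:0<j<2^k\}$, a progression of $2^k-1$ points, so that $X_1\subset X_2\subset\cdots$. Put
\begin{equation}\label{measure}
\sigma=\sum_{k\ge1}4^{-2^k}D_k,\qquad
D_k=\sum_{j=1}^{2^k-1}(-1)^{j-1}\binom{2^k-2}{j-1}\delta_{-1+j2^{1-k}}.
\end{equation}
The signed measure $D_k$ has total variation $2^{2^k-2}$, so the series converges. A point that first appears in $X_k$ has odd $j$, and its mass is at least
$$4^{-2^k}-\tfrac14\sum_{l>k}2^{-2^l}\ge\tfrac12\,4^{-2^k}.$$
So $\sigma$ is a positive measure with infinite support.

Let $p$ be the monic polynomial with zeros $X_k$, and let $\deg q<2^k-1$. For $l\le k$, the measure $D_l$ annihilates $pq$ because it is supported on $X_k$. For $l>k$, it annihilates $pq$ because it is a difference of order $2^l-2>\deg(pq)$. Thus $p$ is the monic orthogonal polynomial of degree $2^k-1$ for $\sigma$, and the Jacobi matrix of $\sigma$ has $\Lambda_{2^k-1}=X_k$. Its diagonal is zero because $\sigma$ is even. Only finitely many $D_l$ contribute to each moment, so the moments, and with them the $b_i^2$, are rational.
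\end{proof}

\section{Discussion}

A count of parameters suggests the answer in Theorem \ref{count}. The section $J_n$ has $2n-1$ independent entries, and a uniform order $m\ge2$ imposes $m-2$ conditions. One therefore expects the uniform orders up to $n$ to have sum at most about $2n$. Such a count proves nothing, as the Chebyshev polynomials show: their zeros are equally spaced in the variable $\arccos x$ in every degree. Lemma \ref{far} justifies the count for well separated orders.

The spacing must be exactly equal. If $J$ has diagonal $1,2,\ldots,n$ and off-diagonal entries $\epsilon>0$, then the eigenvalues of every $J_m$ are within $2\epsilon$ of $1,\ldots,m$. So the upper bounds fail if any positive tolerance is allowed.

The eigenvalues of $J_m$ are the nodes of the $m$-point Gauss rule for the measure of $J$. Theorem \ref{count} can therefore be restated as follows.

\begin{cor}
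Consider a positive measure on $\mathbb R$ with infinite support and finite moments. If $m_1<m_2<\cdots$ are the orders for which its Gauss rule has equidistant nodes, then $m_k\ge c\,2^k$, with an absolute constant $c>0$. For the measure \eqref{measure}, $m_k\le2^k-1$.
\end{cor}

Restrictions on quadrature with equal {\em weights} are a classical subject; see, for example, \cite{gau}. The corollary is a counterpart for equally spaced nodes.

Several ingredients of the proofs are borrowed. The passage from $m$ to $2m+1$ nodes in both examples is an extension of Kronrod type, whose matrix form is described by Laurie \cite{lau}; here we prescribe the nodes and choose the measure. Treating the spectrum of a section as a set of linear conditions on the weights, as in \eqref{balance}, is also the starting point of \cite{cg}. The determinant argument in Lemma \ref{sizes} is standard in counting integer points near a curve. Lemma \ref{near} follows a familiar pattern of inverse spectral theory, as in \cite{hl}, where an analytic function is shown to have too many zeros for its growth. Other explicit tridiagonal test matrices with known spectra can be found in \cite{ov}.

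\section{A Spring-Mass Model Problem}

A uniform string stopped at any point has natural frequencies in the ratio $1:2:3:\cdots$. We ask at how many points a discrete chain can behave in the same way.

Take masses $\mu_1,\ldots,\mu_n>0$ in a line between two walls, joined to each other and to the walls by springs of stiffnesses $k_1,\ldots,k_{n+1}>0$. For $j<n$, clamp mass $j+1$ and let the first $j$ masses vibrate; for $j=n$, let the whole chain vibrate. The squares of the natural frequencies $\nu_1<\cdots<\nu_j$ are the eigenvalues of the $j\times j$ Jacobi matrix $B_j$ with diagonal entries $(k_i+k_{i+1})/\mu_i$ and off-diagonal entries $-k_{i+1}/\sqrt{\mu_i\mu_{i+1}}$.

In the model of \cite{gjw}, the eigenvalues $\nu_i^2$ are equally spaced. Theorem \ref{count} shows directly that this can happen for at most $\log_2n+C$ values of $j$. The theorem also applies to the frequencies themselves. Call $j$ {\em harmonic} if $\nu_i=i\nu_1$ for $i=1,\ldots,j$.

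\begin{cor}
A chain of $n$ masses has at most $\log_2n+C$ harmonic values of $j$. For every $n$ there is a chain with rational masses and stiffnesses for which every $j\le n$ in the sequence $1,3,7,15,\ldots$ is harmonic.
\end{cor}

\begin{proof}
Let $Z$ be the Jacobi matrix of order $2n+1$ with zero diagonal and
$$b_{2i-1}=\sqrt{k_i/\mu_i},\qquad b_{2i}=\sqrt{k_{i+1}/\mu_i},\qquad i=1,\ldots,n.$$
The even-numbered rows and columns of $Z_{2j+1}^2$ form $B_j$, apart from the signs of the off-diagonal entries. Since $Z$ couples only indices of opposite parity, $Z_{2j+1}$ has eigenvalues $0,\pm\nu_1,\ldots,\pm\nu_j$. Hence $j$ is harmonic exactly when $2j+1$ is uniform for $Z$, and Theorem \ref{count} gives the upper bound.

For the example, take the $b_i$ from the Jacobi matrix of \eqref{measure}, and define the chain by $k_1=1$, $\mu_i=k_i/b_{2i-1}^2$ and $k_{i+1}=\mu_ib_{2i}^2$.
\end{proof}

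\section{Conclusion}

The test matrix of \cite{gjw} has equally spaced spectra in two consecutive orders. Beyond a fixed size, no Jacobi matrix has them in three consecutive orders, whatever spacings are chosen. After a uniform pair $n-1$, $n$, the least possible next uniform order lies between $2n-O(\log n)$ and $2n+1$. The greatest total number of uniform orders is $\log_2n+O(1)$, and the single measure \eqref{measure} attains it, up to the additive constant, for all $n$ at once. We have not determined that constant, and we do not know whether the error terms in Theorem \ref{three} can be replaced by $O(1)$.

\begin{thebibliography}{99}

\bibitem{dbs} C. de Boor and E. B. Saff. Finite sequences of orthogonal polynomials connected by a Jacobi matrix. {\em Linear Algebra Appl.}, 75:43--55, 1986.

\bibitem{cg} K. Castillo and G. Gordillo-N\'u\~nez. Wendroff's theorem beyond consecutive degrees and related inverse spectral problems. arXiv:2602.20894, 2026.

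\bibitem{gau} W. Gautschi. Nonexistence of Chebyshev-type quadratures on infinite intervals. {\em Math. Comp.}, 29:93--99, 1975.

\bibitem{gjw} G. M. L. Gladwell, T. H. Jones and N. B. Willms. A test matrix for an inverse eigenvalue problem. arXiv:1402.5890, 2014.

\bibitem{hoch} H. Hochstadt. On some inverse problems in matrix theory. {\em Arch. Math.}, 18:201--207, 1967.

\bibitem{hl} H. Hochstadt and B. Lieberman. An inverse Sturm--Liouville problem with mixed given data. {\em SIAM J. Appl. Math.}, 34:676--680, 1978.

\bibitem{lau} D. P. Laurie. Calculation of Gauss--Kronrod quadrature rules. {\em Math. Comp.}, 66:1133--1145, 1997.

\bibitem{ov} R. Oste and J. Van der Jeugt. Tridiagonal test matrices for eigenvalue computations: two-parameter extensions of the Clement matrix. arXiv:1612.07619, 2016.

\bibitem{ran} T. Ransford. {\em Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

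\bibitem{sz} G. Szeg\H{o}. {\em Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.

\bibitem{wen} B. Wendroff. On orthogonal polynomials. {\em Proc. Amer. Math. Soc.}, 12:554--555, 1961.

\end{thebibliography}

\end{document}
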